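# Few-Bit Distributed Mean Estimation with Unknown Variance: The Minimax Risk for Every Log-Concave Density and Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds one sample from a log-concave location–scale family with unknown mean and variance, and sends $b$ bits to a server in one of $r$ rounds. We determine the minimax mean squared error (MSE) up to universal constant factors, for every density, every $b$, every $r$, and every $n$ above a universal constant. No symmetry or smoothness is assumed. The answer is the $r$-th iterate of an explicit map on norms of the plane. It shows that adaptivity can improve the rate polynomially, and that every additional round can improve it again. For uniform noise and one-bit messages, the optimal MSE with a fixed number $r$ of rounds has order $(n\log n)^{-2+2^{1-r}}$. Over the log-concave class, $\log_2\log_2 n\pm O(1)$ rounds are necessary and sufficient to match fully sequential protocols. For fixed $r$, matching the unquantized risk takes $(\log_2 n)/(2^r-1)+O(\log\log n)$ bits per user. The lower bound holds for arbitrary encoders, and random thresholds attain it.

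## 1 Introduction

A sensor that can report only a few bits must decide which question about its measurement to answer. The best question depends on the unknown parameters. Feedback from the server helps, but every round of feedback adds delay. It is therefore important to know how accuracy depends jointly on the number of users, the message length and the number of rounds.

For scalar mean estimation, existing results suggest that little feedback is needed. Kipnis and Duchi (2022) showed that two rounds of one-bit messages are asymptotically optimal for a class of symmetric log-concave location families. Kumar and Vatedka (2026) extended this to unknown variance. For classes defined by a moment bound, even a single round attains the optimal rate (Miao, 2026; Lau and Scarlett, 2026b).

Kumar and Vatedka leave open the problem of finding tight minimax bounds at finite $n$ for general log-concave distributions. They also ask about multi-bit messages and about estimating the scale. We answer all three questions up to universal constants. The answer differs qualitatively from the earlier picture: no fixed number of rounds suffices.

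### 1.1 Contributions

Our main result is a single formula for the minimax risk, valid for all log-concave densities, bit budgets and numbers of rounds. One protocol attains it simultaneously for the mean, the scale and every quantile.

The lower bound follows the Fisher information of the server's posterior from round to round. Its key step bounds the Fisher information of an arbitrary encoder, averaged over the posterior, by the square root of the posterior's own information. The matching protocol places thresholds at a heavy-tailed mixture of resolutions, which avoids any logarithmic loss in the MSE.

## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

Let $f$ be a known log-concave density on $\mathbb R$ with mean zero, variance one and distribution function $F$. The samples $X_1,\dots,X_n$ are i.i.d. with density $\sigma^{-1}f((x-\mu)/\sigma)$, where
$$\theta=(\mu,\sigma)\in\Theta=[-1,1]\times[1,2].$$
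Larger ranges are discussed in Remark 3.2.

**Definition 2.1.** In each round of a *$b$-bit, $r$-round protocol*, the server selects some users who have not yet spoken. It assigns each a possibly randomized encoder $\mathbb R\to\{0,1\}^b$ and receives their messages. Its choices may depend on public randomness and on earlier rounds. We write
$$R_{n,b,r}(f)=\inf_{\text{protocols}}\ \sup_{\theta\in\Theta}\mathbb E(\hat\mu-\mu)^2,$$
and $R_n^{\rm cen}(f)$ for the minimax MSE from unquantized samples.

Non-adaptive protocols have $r=1$, and fully sequential protocols have $r=n$.

Let $x^-=F^{-1}(1/n)$ and $x^+=F^{-1}(1-1/n)$. On $[x^-,x^+]$, put
$$p=F(1-F),\qquad \eta=f^2/p,\qquad w=p/f.$$
Here $\eta(x)$ is the Fisher information of a threshold at $x$, and $w(x)$ is the distance over which $p$ changes by a constant factor. For $v=(v_1,v_2)$, let $\ell_v(x)=v_1+v_2x$. This is the displacement of the quantile $\mu+\sigma x$ when $\theta$ moves by $v$.

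A *window* $(x,D)$ is the uniform density on $[x-D,x+D]$. For a sum $\rho$ of windows, define
$$Q_\rho(v)=\int_{x^-}^{x^+}\ell_v^2\,\eta\,\min\{\rho,1/w\}\,dx.$$

**Definition 2.2.** Let $k=2^b-1$ and $\|v\|_0=2\max(|v_1|,|v_2|)$. Define recursively
$$\delta_t(x)=\max_{\|v\|_t\le1}\ell_v(x),\qquad \|v\|_t^2=n\sup_\rho Q_\rho(v)\quad(t\ge1).\tag{1}$$
The supremum is over *$t$-designs*, that is, sums of $k$ windows $(x_i,D_i)$ with $D_i\ge\delta_{t-1}(x_i)$. We call such windows *$t$-admissible*.

In particular, $\delta_0(x)=(1+|x|)/2$. Informally, $\delta_{t-1}(x)$ is the accuracy with which a threshold can be aimed at $\mu+\sigma x$ in round $t$. The cap $1/w$ reflects that thresholds closer than $w$ are redundant.

#### 2.1.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise. Throughout, $n\ge n_0$ for a universal $n_0$. We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. We write $Q_\infty$ for $Q_\rho$ with $\rho\equiv\infty$, and $\|v\|_c^2=nQ_\infty(v)$.

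The proofs use the density $g$ that equals $f$ on $[x^-,x^+]$ and equals $f(x^\pm)e^{-nf(x^\pm)|x-x^\pm|}$ beyond $x^\pm$. Its distribution function is $G$, and $\bar G=1-G$. Using $g$, we extend $p,\eta,w$ to $\mathbb R$. The *$g$-model* is the location–scale family of $g$.

### 2.2 Summary of Results

**Theorem 2.3.** *For every log-concave $f$, every $n\ge n_0$ and all $b,r\ge1$,*
$$R_{n,b,r}(f)\asymp\delta_r(0)^2.$$
*More generally, the minimax MSE for any linear functional $z\cdot\theta$ is $\asymp\max_{\|v\|_r\le1}(z\cdot v)^2$.*

This combines Theorems 3.1 and 4.1. The table gives one-bit examples, with $r$ fixed. The generalized Gaussian has density proportional to $e^{-|x/a|^\beta}$, where $\beta\ge2$ and $n\ge\beta^2$.

| Noise | One round | $r\ge2$ rounds | Sequential |
|---|---|---|---|
| Uniform | $1/(n\log n)$ | $(n\log n)^{-2+2^{1-r}}$ | $n^{-2}$ |
| Semicircle | $1/n$ | $n^{-\frac43(1-4^{-r})}$ | $n^{-4/3}$ |
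| Generalized Gaussian | $1/(n\log\beta)$ | $1/(n\beta)$ | $1/(n\beta)$ |

Section 5 derives these rates and the trade-off between bits and rounds.

### 2.3 Related Work

The closest papers are Kipnis and Duchi (2022) and Kumar and Vatedka (2026). Both obtain the asymptotic adaptive risk $\sigma^2/(4nf(0)^2)$ for symmetric densities whose $\eta$ decreases away from zero. Kipnis and Duchi also sketch, in their Appendix VII, a two-round protocol that beats the parametric rate for uniform noise. We are not aware of a previous matching lower bound for that example.

Cai and Wei (2022, 2024) treat Gaussian noise, and show that interaction saves a logarithmic factor in communication when the range of the variance is large. Larger separations are known for high-dimensional problems (Dagan and Feldman, 2020; Acharya et al., 2022).

Without quantization, Compton and Valiant (2025) and Wang and Gao (2026) study finite-sample location estimation. Wang and Gao express the symmetric log-concave rate through dyadic quantile gaps, and $\|\cdot\|_c$ is a location–scale counterpart of their formula. Pensia, Jog and Loh (2024) analyze quantization for two hypotheses. Two-point arguments cannot detect the hierarchy found here, because a threshold suited to a fixed pair of parameters can be chosen in advance.

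Several of our tools have known antecedents. Averaging the Fisher information of messages over a prior follows the van Trees approach (Gill and Levit, 1995; Barnes et al., 2020). Grouping messages by dyadic score parallels the likelihood-ratio grouping of Pensia et al. The decoder is the testing estimator of Le Cam (1973) and Birgé (2006). Exponents involving $2^{-r}$ also occur in batched bandits (Perchet et al., 2016).

## 3 Multi-Round Protocol

### 3.1 A Random-Threshold Protocol

We use at most $r_n=\lceil\log_2\log_2n\rceil$ rounds, so assume $r\le r_n$. Start from any $\hat\theta_0\in\Theta$. Round $t$ uses $n_t=\lfloor n2^{t-r-2}\rfloor$ users.

**Designs.** Take a $1/4$-net of the unit sphere of $\|\cdot\|_t$ with at most 81 points. For each point, choose a $t$-design for which $(nQ_\rho)^{1/2}\ge3/4$ at that point. Add the *central design*, consisting of $k$ copies of the window $(0,2)$. Call the resulting family $\mathcal D_t$. Each $(nQ_\rho)^{1/2}$ is a seminorm bounded by $\|\cdot\|_t$, so
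$$\max_{\rho\in\mathcal D_t}nQ_\rho(v)\ge\|v\|_t^2/4\quad\text{for all }v.\tag{2}$$

**Encoder.** Independently for each user, draw a design uniformly from $\mathcal D_t$ and an integer $j\ge0$ with probability proportional to $2^{-j/8}$. For each window $(x_i,D_i)$ of the design, draw an independent threshold uniformly within distance $2^jD_i$ of $\hat\mu_{t-1}+\hat\sigma_{t-1}x_i$. All draws are public. The user reports how many thresholds lie below its sample.

**Decoder.** Let $P_\theta$ be the law of one user's draws and message in the $g$-model, and put $d(\theta,\theta')=\sqrt n\,H(P_\theta,P_{\theta'})$. Let $S\subset\Theta$ be a maximal $1$-separated set for $d$.

We use the following fact (Le Cam, 1973; Birgé, 2006). If $H(P_1,P_2)=\Delta$, there is a test on $N$ i.i.d. samples that, for $i=1,2$, selects $P_i$ with probability at least $1-e^{-N\Delta^2/4}$ whenever the true law is within Hellinger distance $\Delta/4$ of $P_i$.

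Run this test on every pair in $S$. Let $\mathrm{rad}(s)$ be the largest $d$-distance from $s$ to a point that beats it, or zero if there is none. Take $\hat\theta_t$ to minimize $\mathrm{rad}$.

**Theorem 3.1.** *For every $r\ge1$, the final estimate satisfies $\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|_r^2\lesssim1$.*

The proof is in Appendix B.

**Remark 3.2.** Suppose only that $|\mu|\le A$ and $1/A\le\sigma\le A$, where $A\ge2$ and $n\ge C\log A\,\log(An)$. One extra localization round then gives $\mathbb E(\hat\mu-\mu)^2\lesssim\sigma^2\delta_r(0)^2$; see Appendix D. Hence the range does not affect the normalized risk once more than $r_n$ rounds are allowed.

### 3.2 Communication and computational complexity

Each user makes $k$ comparisons and sends $b$ bits. The server broadcasts one parameter estimate per round. We make no claim that the decoder is computationally efficient.

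## 4 Lower Bound for Multi-Round Protocols

**Theorem 4.1.** *For every $b$-bit, $r$-round protocol and every estimator $\hat z$ of $z\cdot\theta$,*
$$\sup_{\theta\in\Theta}\mathbb E(\hat z-z\cdot\theta)^2\gtrsim\max_{\|v\|_r\le1}(z\cdot v)^2.$$

Let $\Theta_0=\{|\mu|\le1/8,\ |\sigma-3/2|\le1/8\}$. For an encoder, let $I_v(\theta)$ be the Fisher information of its message in direction $v$ under the $g$-model. The following lemma is proved in Appendix C.

**Lemma 4.2.** *For each $t\ge1$ there is a set $\mathcal E_t$ of two unit vectors of $\|\cdot\|_{t-1}$ with the following property. For every $b$-bit encoder, every $C^1$ probability density $\pi$ vanishing outside $\Theta_0$, and every $v$,*
$$\int\pi I_v\lesssim\frac{\|v\|_t^2}{n}\bigl(1+V_t(\pi)\bigr),\qquad V_t(\pi)=\sum_{e\in\mathcal E_t}\int|\partial_e\pi|.$$

*Proof of Theorem 4.1.* Work first in the $g$-model, with the prior
$$\pi_0\propto\cos^2(4\pi\mu)\cos^2(4\pi(\sigma-3/2))\quad\text{on }\Theta_0.$$
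Condition on the public randomness. Let $\pi_t$ be the posterior after round $t$, and put $J_t(v)=\mathbb E\int(\partial_v\pi_t)^2/\pi_t$. Then $J_0(v)\lesssim\|v\|_0^2$.

Given $\theta$, the scores of successive messages are martingale differences. Therefore
$$J_t(v)=J_0(v)+\mathbb E\sum_{s\le t}\ \sum_{i\text{ in round }s}\int\pi_{s-1}I_{i,v}.$$

Let $N_s$ be the number of users in round $s$, which is determined by the first $s-1$ rounds. The process $V_t(\pi_s)$ is a submartingale in $s$, since $\partial_e\pi_s$ is a martingale. Thus $\mathbb E[N_sV_t(\pi_{s-1})]\le\mathbb E[N_sV_t(\pi_{t-1})]$ for $s\le t$.

Apply Lemma 4.2 with index $t$ to every term. Using $\sum_sN_s\le n$ and Cauchy–Schwarz, we obtain
$$J_t(v)\le C\|v\|_t^2\Bigl(1+\sum_{e\in\mathcal E_t}\sqrt{J_{t-1}(e)}\Bigr).$$
Choose a universal $K$ with $J_0\le K^2\|\cdot\|_0^2$ and $C(1+2K)\le K^2$. Induction gives $J_t\le K^2\|\cdot\|_t^2$ for all $t$.

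Take $v$ with $\|v\|_r=1$ maximizing $z\cdot v$. Let $\chi(\theta)$ be $z\cdot\theta-\hat z$ clipped to $[-\epsilon,\epsilon]$. Integration by parts gives
$$(z\cdot v)\,\mathbb P(|\hat z-z\cdot\theta|\le\epsilon)=\mathbb E\int\pi_r\,\partial_v\chi\le\epsilon\,\mathbb E\int|\partial_v\pi_r|\le\epsilon K.$$
For $\epsilon=(z\cdot v)/(32K)$, the error therefore exceeds $\epsilon$ with probability at least $31/32$.

Finally, the samples under $f$ and $g$ can be coupled so that all of them agree with probability at least $(1-2/n)^n\ge1/16$. Under $f$, the error thus exceeds $\epsilon$ with probability at least $1/32$. ∎

## 5 Rounds and Bits

The corollaries below are proved in Appendix D.

### 5.1 Suboptimality of Protocols with Few Rounds

**Corollary 5.1.** *For every log-concave $f$,*
$$R_{n,b,r}(f)\gtrsim n^{-2}+(2^bn\log n)^{-2+2^{1-r}}.\tag{3}$$
*For the uniform density, $R_{n,b,r}\asymp\epsilon_r^2$, where*
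$$\epsilon_0=1,\qquad \epsilon_t^2=\frac{\epsilon_{t-1}}{nk\log(1+n\epsilon_{t-1}/k)}.\tag{4}$$
*Thus (3) is tight for fixed $b$ and $r$. For $f\propto(a^2-x^2)_+^{\alpha-1}$ with $1<\alpha<2$, up to constants depending only on $\alpha$,*
$$R_{n,b,r}\asymp n^{-2/\alpha}+\bigl(2^{(2-\alpha)b}n\bigr)^{-\frac2\alpha\left(1-(1-\alpha/2)^r\right)}.$$

**Corollary 5.2.** *For all $f$ and $b$, $R_{n,b,r_n}(f)\asymp R_{n,b,n}(f)$. If $f$ is symmetric, then*
$$R_{n,1,r_n}(f)\asymp\frac1{n\max_{[x^-,x^+]}\eta}.$$
*For uniform noise and $b=1$, coming within a constant factor of the sequential risk requires $r\ge\log_2\log_2n-O(1)$.*

### 5.2 Increasing bit budgets can replace rounds

**Corollary 5.3.** *For every log-concave $f$,*
$$\frac{R_{n,b,r}(f)}{R_n^{\rm cen}(f)}\lesssim1+n^2\Bigl(\frac{2^bn}{\log n}\Bigr)^{-2+2^{1-r}}.$$
*For fixed $r$, the number of bits needed to match the centralized risk within a constant factor, for all log-concave $f$, is*
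$$b=\frac{\log_2n}{2^r-1}+O(\log\log n).$$

To leading order, a second round divides the required message length by three, and a third round divides the one-round length by seven.

## 6 Conclusion and Future Work

Recursion (1) determines the finite-sample minimax risk throughout the log-concave class. It shows that the sufficiency of two rounds depends on the regularity of the noise. Densities with sharp edges have an infinite hierarchy of rates.

Our constants are universal but not sharp. For very large parameter ranges and few rounds, our upper and lower bounds differ by one round. The lower bound assumes that each user speaks once. Multivariate log-concave families and unknown noise shapes remain open.

## A Preliminary Estimates

We use three standard facts. A density $f$ is log-concave exactly when $f\circ F^{-1}$ is concave (Bobkov, 1996). At unit variance, $f\le1$ (Lovász and Vempala, 2007), and $f(m)\ge1/\sqrt{12}$ at the median $m$ (Bobkov, 1999). Also $|m|\le1$.

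The function $g\circ G^{-1}$ is the minimum of $f\circ F^{-1}$ and two affine functions, so it is concave. Put $\phi=-\log g\ge0$, $h=g/\bar G$ and $q=G^{-1}(1/4)$. Concavity yields the following facts and their mirror images.

**(A1)** The hazard $h$ is nondecreasing, at most $n$, and constant beyond $x^+$. The ratio $g/G$ is nonincreasing, and $-g/G\le\phi'\le h$. Consequently,
$$g(x)\le g(y)/G(y)\quad(y\le x),\qquad \int_x^\infty(y-x)g(y)\,dy\le\bar G(x)/h(x).$$

**(A2)** We have $\min(G,\bar G)/2\le g\le1$. Hence $w\le2$ and $-3\le q\le m-1/4$. Both $g(x)$ and $p(x)$ are $\lesssim e^{-|x|/2}$.

**(A3)** We have $|\phi'|\le1/w$, and $w'=1-2G+w\phi'\in[-1,1]$. Call $\{j\le\log(G/\bar G)<j+1\}$, for $j\in\mathbb Z$, the $j$-th *level*. Since $(\log(G/\bar G))'=1/w$, the integral of $1/w$ over a level is one. The functions $g,p,w,\eta$ vary by bounded factors on each level and on each interval
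$$U(x)=[x-w(x)/2,\ x+w(x)/2].$$
The $j$-th level has length $\asymp w$ and mass $\asymp p\asymp e^{-|j|}$.

The mean of $\ell_v^2$ over an interval is comparable to its maximum there. Since $\eta w=g$, this gives
$$\int_{U(x)}\ell_v^2\eta\gtrsim\ell_v(x)^2g(x).\tag{5}$$

Let $\bar Q_\rho$ denote the integral defining $Q_\rho$, taken over all of $\mathbb R$. Both are monotone and subadditive in $\rho$. Multiplying $\rho$ by $K\ge1$ increases either by at most the factor $K$.

**Lemma A.1.** *Let $t\ge1$.*

*(a) $\|v\|_t\gtrsim\sqrt n\|v\|_0$ and $\|v\|_{t-1}\le\|v\|_t\le\|v\|_c\lesssim n\|v\|_0$. In particular, every $\delta_s$ is $\frac12$-Lipschitz, and $\delta_t$ is $O(n^{-1/2})$-Lipschitz.*

*(b) $\|v\|_t\le4\|v\|_{r_n}$.*

*(c) If $\rho$ is a sum of at most $Kk$ $t$-admissible windows, with $K\ge1$, then $n\bar Q_\rho(v)\lesssim K\|v\|_t^2$. Also $\bar Q_\infty\lesssim Q_\infty$.*

*Proof.* (a) For the first bound, use the central design and integrate over $|x-m|\le1/4$. Thus $\|\cdot\|_1\ge\|\cdot\|_0$. Monotonicity follows by induction, because a smaller $\delta$ admits more windows. Finally, $|\ell_v|f\lesssim\|v\|_0$ gives
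$$Q_\infty(v)=\int_{x^-}^{x^+}\ell_v^2f^2p^{-2}\,dF\lesssim n\|v\|_0^2.$$

(b) Widening every window by a factor $K\ge1$ decreases $\rho$ pointwise by at most that factor. So $\|\cdot\|_{s'}\le K\|\cdot\|_s$ implies $\|\cdot\|_{s'+1}\le\sqrt K\|\cdot\|_{s+1}$. Start from $\|\cdot\|_t\le n^2\|\cdot\|_0$, iterate $r_n$ times, and use (a).

(c) By subadditivity and reflection, it suffices to take $K=1$ and bound the integral beyond $x^+$. Put $w_+=w(x^+)$, and let $M$ be the maximum of $\ell_v^2\eta$ on $[x^+-w_+/2,x^+]$. At $x=x^++sw_+$ with $s\ge0$, we have $w\asymp w_+$ and $\ell_v^2\eta\lesssim Me^{-s/4}$.

Suppose window $i$ first meets this tail at $s=s_i$. Set $D_i'=2D_i+(1+s_i)w_+$. The window $(x^+,D_i')$ is admissible by the Lipschitz bound. The integral of $e^{-s/4}$ against window $i$ is
$$\lesssim e^{-s_i/4}\min(1,w_+/D_i)\lesssim w_+/D_i'.$$
The tail therefore contributes $\lesssim M\min(1,w_+\sum_i1/D_i')\lesssim Q_{\rho'}(v)$, where $\rho'$ is the sum of the new windows. For $\rho\equiv\infty$, it contributes $\lesssim M\lesssim Q_\infty(v)$. ∎

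## B Proof of Theorem 3.1

Write $\ell=\ell_v$. Let $\rho^{(\lambda)}$ be $\rho$ with every half-width multiplied by $\lambda$. Define
$$E_\rho(v)=n\int_{\mathbb R}\min(\ell^2\eta,p)\min(\rho,1/w)\,dx.$$

### B.1 Information in random thresholds

**Lemma B.1.** *Consider finitely many independent random thresholds. Suppose that, after standardization by $\theta\in\Theta$, their densities sum to $\rho$. In the $g$-model:*

*(a) If $\rho$ is at most $K\ge1$ times a $t$-design, then $nI_v(\theta)\lesssim K\|v\|_t^2$.*

*(b) If $\theta+v\in\Theta$, then $nH^2(P_\theta,P_{\theta+v})\gtrsim E_\rho(v)$.*

*Proof.* (a) Fix the thresholds. Refine the message by revealing the sample whenever it lies in a level containing a threshold. Such a level $C$ contributes at most
$$\int_C(\ell\phi'-v_2)^2g\lesssim\sup_C\ell^2\eta+v_2^2\int_Cg.$$
Every other cell is a maximal run $(y,y')$ of levels without thresholds. Its mass is $\gtrsim p(y)+p(y')$, and the derivative of its mass is at most $|\ell g|(y)+|\ell g|(y')$. Each finite endpoint borders a level containing a threshold. Averaging over the thresholds gives
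$$I_v\lesssim\|v\|_0^2+\sum_C\min\Bigl(1,\int_C\rho\Bigr)\sup_C\ell^2\eta.$$

Widen the windows of the dominating design to half-widths $c_0(D_i+w(x_i))$, with $c_0$ a large constant, and call the result $\rho'$. By (A3), each widened window contains every level met by the original, and $K\rho'\gtrsim|C|^{-1}\int_C\rho$ on each level $C$. The sum is therefore $\lesssim K\bar Q_{\rho'}(v)$. Apply Lemma A.1.

(b) Fix the thresholds, and let $P,P'$ be the two laws of the message. At a standardized threshold $x$, their distribution functions differ by
$$\Delta(x)=\bigl|G\bigl(x-\ell(x)/(\sigma+v_2)\bigr)-G(x)\bigr|\gtrsim g(x)\min(|\ell(x)|,w(x)).$$
Hence $\min(\ell^2\eta,p)\lesssim\min(\Delta^2/p,p)$ at $x$.

Write $P'-P=\nu_1+\nu_2$, where $\nu_1$ is the part on cells with $P'\le2P$. With $B=\sum\nu_2$, we have $\sum\nu_1^2/P+B\lesssim H^2(P,P')$.

Choose one threshold in each occupied level $j\ge0$, and let $T_j$ be the event that the sample exceeds it. The unit vectors $\mathbf 1_{T_j}/\sqrt{P(T_j)}$ in $L^2(P)$ have inner products $\lesssim e^{-|i-j|/2}$. Their Gram matrix is thus bounded, so
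$$\sum_j\nu_1(T_j)^2/P(T_j)\lesssim\sum\nu_1^2/P.$$
Also $\sum_j\min(B^2e^j,e^{-j})\lesssim B$. Treating $j<0$ in the same way, we get
$$H^2(P,P')\gtrsim\sum_C\ \max_{\text{thresholds }x\in C}\min(\ell^2\eta,p)(x).$$

Now retain each threshold $x$ independently with probability $\min(1,1/(w\rho)(x))$. The retained thresholds have intensity $\min(\rho,1/w)$, so each level contains at most one on average. Bound each maximum below by the average over the retained thresholds in that level. Given one retained threshold, the reciprocal of their number has mean at least $1/2$, by independence and Jensen's inequality. Taking expectations proves (b). ∎

### B.2 From Fisher information to Hellinger distance

**Lemma B.2.** *Let $\rho$ be a sum of windows $(x_i,D_i)$. If $\|v\|_0\le4$ and $|\ell(x_i)|\le D_i$ for all $i$, then*
$$nQ_\rho(v)\lesssim\bigl(1+E_{\rho^{(2)}}(v)+n\|v\|_0^2\bigr)^2.$$

*Proof.* After multiplying $v$ by a small constant, we may assume that $\nu=\max(|v_1|,|v_2|)\le10^{-3}$ and that $|\ell|\le10^{-3}D_i$ on window $i$. Put $E=E_{\rho^{(2)}}(v)$.

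Where $|\ell|\le w$, we have $\ell^2\eta\le p$, so this region contributes at most $2E$. By reflection, it remains to treat the compact set
$$\mathcal R=\{x\in[m,x^+]:|\ell(x)|\ge w(x),\ \rho(x)>0\}.$$

*Blocks.* Cover $\mathcal R$ greedily from the left by blocks $[z_j,z_j+32l_j]$, where $z_j\in\mathcal R$, $l_j=|\ell(z_j)|$ and $z_{j+1}\ge z_j+32l_j$. Put $g_j=g(z_j)$ and $A_j=l_j^2g_j$. For $x\ge z_j$, (A1) gives
$$(x-z_j)g(x)\le4l_jg_j,\qquad(x-z_j)^2g(x)\le16A_j.$$
Since $\ell(x)^2\le2l_j^2+2\nu^2(x-z_j)^2$, it follows that $A_{j+1}\le A_j/2$.

Let $\rho_j$ be the sum of the heights of the windows meeting block $j$. Define
$$\rho_j'=\min(\rho_j,1/l_j),\qquad Z_j=\max\Bigl\{9l_j,\ \min\Bigl(\frac1{4\rho_j},\frac{1+|z_j|}8\Bigr)\Bigr\},\qquad E_j=nA_j\rho_j'\log\frac{Z_j}{l_j}.$$

*We claim that $\sum_jE_j\lesssim E$.* A window meeting block $j$ has $D_i\ge\max(500l_j,1/(2\rho_j))$, so its double contains $[z_j-Z_j,z_j]$. Also $Z_j\le(1+|z_j|)/8$, so $G\ge1/4$ on that interval. For $y=z_j-s$ with $l_j\le s\le Z_j$, we therefore have
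$$g(y)\ge g_j/4,\qquad w(y)\le2s,\qquad p(y)\ge sg_j/16,\qquad\min(\rho^{(2)},1/w)(y)\gtrsim\rho_j'.$$

Let $Y_j$ consist of those $y$ for which also $|\ell(y)|\ge l_j/2$. The excluded values of $s$ lie in an interval whose endpoints have ratio three. Thus
$$\int_{Y_j}\frac{dy}{z_j-y}\ge\frac12\log\frac{Z_j}{l_j},\qquad\min(\ell^2\eta,p)(y)\gtrsim\frac{A_j}{z_j-y}\quad(y\in Y_j).$$
For fixed $y$, the sum of $A_j/(z_j-y)$ over the $j$ with $y\in Y_j$ is at most twice its first term. Integrating in $y$ proves the claim.

*Contribution of a block.* Put $N_j=ng_jl_j$. On block $j$ we have $|\ell|\le2l_j$, $g\le2g_j$ and $\rho\le\rho_j$. Change variables to $\bar G$, which ranges within $[1/n,2g_jl_j]$. The block's contribution $T_j$ to $nQ_\rho$ then satisfies
$$T_j\lesssim\min\{nA_j\rho_j\log(e+N_j),\ N_j^2\}.$$

If $\rho_jl_j\ge1$, then $E_j\ge N_j$, so $T_j\lesssim E_j^2$. Otherwise $\rho_j'=\rho_j$, and there are two cases.

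- If $Z_j\ge1/(4\rho_j)$, then $N_j\le4E_jZ_j/l_j$.
- If not, then $Z_j\ge(1+|z_j|)/8\ge l_j/(8\nu)$, so $N_j\lesssim n\nu\lesssim n\nu^2Z_j/l_j$.

In both cases $\log(e+N_j)\lesssim\log(Z_j/l_j)+E_j+n\nu^2$. Hence always $T_j\lesssim E_j(1+E_j+n\nu^2)$. Summing over $j$ proves the lemma. ∎

### B.3 Error propagation

By Lemma A.1(b), we may assume $r\le r_n$. Condition on the first $t-1$ rounds. Suppose $\|\theta-\hat\theta_{t-1}\|_{t-1}\le\lambda$, where $\lambda\ge1$. Standardized by $\theta$, threshold $i$ is uniform on an interval of half-width $2^jD_i/\sigma$ whose center is within $\lambda D_i/\sigma$ of $x_i$.

Its density is at most $4\lambda$ times the window $(x_i,(\lambda+2^j)D_i)$. Apply Lemma B.1(a) and integrate along a segment. For any $\theta',\theta''\in\Theta$ within $\|\cdot\|_{t-1}$-distance $\lambda$ of $\hat\theta_{t-1}$,
$$d(\theta',\theta'')\lesssim\sqrt\lambda\,\|\theta'-\theta''\|_t.\tag{6}$$
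In particular, $S$ is finite.

For the reverse comparison, let $\theta+v\in\Theta$, $d=d(\theta,\theta+v)$ and $\lambda'=\max(\lambda,\|v\|_t)$. Each $\rho\in\mathcal D_t$ is drawn together with $2^j\in[5\lambda',10\lambda')$ with probability $\gtrsim\lambda'^{-1/8}$. On this event, the threshold intensity is $\gtrsim\rho^{(2\lambda')}$. Lemma B.1(b) gives
$$E_{\rho^{(2\lambda')}}(v)\lesssim\lambda'^{1/8}d^2.$$
Likewise, the central design with $j=2$ gives $n\|v\|_0^2\lesssim d^2$.

Since $|\ell(x_i)|\le\|v\|_{t-1}\delta_{t-1}(x_i)\le\lambda'D_i$, Lemma B.2 applies to $\rho^{(\lambda')}\ge\rho/\lambda'$. Together with (2), it yields $\|v\|_t^2\lesssim\lambda'^{5/4}(1+d)^4$. Considering the two possible values of $\lambda'$, we conclude that
$$\|v\|_t\lesssim\lambda^{5/8}(1+d)^6.\tag{7}$$

Now let $\theta$ be the true parameter, and take $\lambda=\lambda_{t-1}$, where $\lambda_t=\max(1,\|\hat\theta_t-\theta\|_t)$. Choose $s_0\in S$ with $d(s_0,\theta)\le1$. Since $H^2(f,g)\le2/n$, the true law of a user's draws and message is within Hellinger distance $3/\sqrt n$ of $P_{s_0}$.

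For $y\ge1$, (7) places the points $s\in S$ with $d(s,s_0)\le y$ in a $\|\cdot\|_t$-ball of radius $O(\lambda y^6)$ about $\theta$. By (6), they are separated in that norm by $\gtrsim(\lambda y^6)^{-1/2}$. An area comparison shows that there are $O(\lambda^3y^{18})$ of them.

By construction, $d(\hat\theta_t,s_0)\le\mathrm{rad}(s_0)$. Put $\kappa_t=n/n_t\le2^{r-t+3}$. For $y\ge12$,
$$\mathbb P(\mathrm{rad}(s_0)\ge y)\le\sum_{s:\,d(s,s_0)\ge y}e^{-d(s,s_0)^2/(4\kappa_t)}\lesssim\lambda^3\kappa_t^9e^{-y^2/(8\kappa_t)}.$$
Integrating this bound and using (7),
$$\mathbb E[\lambda_t^2\mid\text{past}]\lesssim\lambda_{t-1}^{5/4}\kappa_t^6\log^6(e\kappa_t\lambda_{t-1})\lesssim\kappa_t^7\lambda_{t-1}^{3/2}.$$
Jensen's inequality gives $\log\mathbb E\lambda_t^2\le C(r-t+1)+\frac34\log\mathbb E\lambda_{t-1}^2$. Since $\lambda_0\le4$ and $\sum_j(j+1)(3/4)^j<\infty$, we obtain $\mathbb E\lambda_r^2\lesssim1$. ∎

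## C Upper Bound on the Average Fisher Information

We prove Lemma 4.2. Write $\delta=\delta_{t-1}$, $\ell=\ell_v$ and $\Lambda=\|v\|_t^2/n$. Recall that $\Lambda\gtrsim\|v\|_0^2$.

Take $\mathcal E_1=\{(4,1)/8,\ (4,-1)/8\}$. For $t\ge2$, let $\mathcal E_t$ be a pair of unit vectors of $\|\cdot\|_{t-1}$ with maximal determinant. Every unit vector has coordinates at most one in absolute value in this basis, so $\max_{e\in\mathcal E_t}|\ell_e|\ge\delta/2$.

Refine the message by revealing whether $X>3m/2$. For $\theta\in\Theta_0$, this cut has standardized position within $1/4$ of $m$, so it lies between the quartiles. By reflection, it suffices to treat the at most $2k$ outputs to its right, which we call *labels*.

A label is emitted with probability $s(X)$. Write
$$\langle\gamma\rangle=\int s(\mu+\sigma x)\gamma(x)g(x)\,dx,\qquad u=\langle1\rangle,\qquad\xi=\bar G^{-1}(u)\ge q.$$
Thus $\xi(\theta)$ is the threshold whose upper tail has the same probability as the label. After discarding null labels, $u$ is positive and $C^1$ in $\theta$.

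Put $\psi=\max(\phi',0)$. On $[q,\infty)$ we have $\phi'\ge-4g$, so for every direction $e=(e_1,e_2)$,
$$\sigma\partial_eu=\langle\ell_e\phi'-e_2\rangle=\langle\ell_e\psi\rangle+O(\|e\|_0u).\tag{8}$$
For $z\ge q$, (A1) gives $\int_z^\infty\psi g=\sup_{[z,\infty)}g\le4g(z)$. Integrating this bound, and using convexity of $\phi$ for the last inequality, we get
$$\int_z^\infty(x-z)\psi g\le4\bar G(z),\qquad\int_z^\infty(x-z)^2\psi g\le\frac{8\bar G(z)}{h(z)},\qquad(z-x)_+\psi(x)\le\phi(z).\tag{9}$$
Because $\psi$ is nondecreasing, an upper tail maximizes $\langle\psi\rangle$ for a given $u$. Hence the *score* $S=\langle\psi\rangle/u$ satisfies
$$S\le4h(\xi).\tag{10}$$
This also holds for any union of labels.

Finally, put $\bar x=\bar G^{-1}(n^{-10})$. We have
$$\delta(x)\le2\delta(y)+\frac1{2h(x)}\qquad(m\le x\le y\le\bar x).\tag{11}$$
For $t=1$, this follows from $m\ge-1$. For $t\ge2$, use $y-x\le10\log n/h(x)$ and Lemma A.1(a).

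### C.1 First Region: Moderate Scores

Fix $\theta$. By Cauchy–Schwarz, $\langle\ell\psi\rangle^2/u\le S\langle\ell^2\psi\rangle$. By (8) and (9), the labels with $S<16$ therefore contribute $O(\|v\|_0^2)$ to $I_v$ in total.

For $j\ge2$, let *class $j$* consist of the labels with $2^{j+2}\le S<2^{j+3}$. Let $\zeta_j\in(m,x^+]$ be the first point where $h=2^j$. By (10), this point exists if the class is nonempty, and the class has total mass at most $\bar G(\zeta_j)=2^{-j}g(\zeta_j)$.

Split
$$\ell=\ell(\zeta_j)+v_2(x-\zeta_j)_+-v_2(\zeta_j-x)_+.$$
Use Cauchy–Schwarz as above on the middle term, and then apply (9). The contribution of class $j$ is
$$\lesssim\bar G(\zeta_j)\bigl[4^j\ell(\zeta_j)^2+\|v\|_0^2(1+\phi(\zeta_j)^2)\bigr]\lesssim(\ell^2\eta)(\zeta_j)+2^{-j}\|v\|_0^2.$$

Let $j_0$ be the least $j\ge2$ for which $\zeta_j$ exists and $2^j\delta(\zeta_j)>k$. Put $j_0=\infty$ if there is none. Let $\mathcal J$ be the set of nonempty classes below $j_0$, so $|\mathcal J|\le2k$.

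For $j\in\mathcal J$, set $D_j=\max(\delta(\zeta_j),2^{-j})$ and take $\lceil2^jD_j\rceil$ copies of the window $(\zeta_j,D_j)$. With $j^*=\max\mathcal J$, (11) gives $2^jD_j\lesssim1+k2^{j-j^*}$. We have thus used $O(k)$ windows.

On $U(\zeta_j)$, their sum is $\gtrsim2^j\asymp1/w$. These intervals have bounded overlap, since $w\asymp2^{-j}$ on the $j$-th one. By (5) and Lemma A.1(c),
$$\sum_{j\in\mathcal J}(\ell^2\eta)(\zeta_j)\lesssim\Lambda.$$
So, at every $\theta$, the labels below class $j_0$ contribute $O(\Lambda)$ in total.

### C.2 Second Region: Large Scores

Assume $j_0<\infty$, and fix one label. It suffices to show that its contribution, integrated against $\pi$ over those $\theta$ where its class is at least $j_0$, is $\lesssim(\Lambda/k)(1+V_t(\pi))$.

Put $\zeta=\zeta_{j_0}$, $\Omega=[\zeta,\bar x]$ and $W=\ell^2\eta\,\mathbf 1_\Omega$. Since $2^{j_0}\le n$ and $\delta(\zeta)\lesssim\log n$, we have $k\le n^2$. By (11) and the definition of $j_0$,
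$$w(x)\le2^{-j_0}<\delta(\zeta)/k\le4\delta(x)/k\qquad(x\in\Omega).\tag{12}$$

*Reduction to the equivalent threshold.* Let $\omega(x)=x+4$ if $t=1$, and $\omega\equiv1$ otherwise. Define
$$a(\theta)=\frac{\langle\omega\psi\rangle}{\omega(\xi)g(\xi)}.$$
By (9) and (10), $0\le a\lesssim1$. The affine function $\ell_e-\ell_e(\xi)\omega/\omega(\xi)$ vanishes at $\xi$ and has slope $O(\|e\|_0)$. Hence (8) and (9) give, throughout $\Theta_0$,
$$\sigma\partial_eu=a\,\ell_e(\xi)g(\xi)+\mathrm{Err}_e,\qquad|\mathrm{Err}_e|\lesssim\|e\|_0\,u\,(1+\phi(\xi)).\tag{13}$$
The factor $1+\phi(\xi)$ can be omitted when $\ell_e$ is a multiple of $\omega$.

When the class is at least $j_0$, (10) gives $\xi\ge\zeta$. Then $u\le2^{-j_0}g(\xi)\lesssim(1+|\xi|)g(\xi)/k$, so $u(1+\phi(\xi))^2\lesssim1/k$. Beyond $\bar x$, we have $\ell^2\eta\lesssim n^{-3}\|v\|_0^2$. Thus, at such $\theta$,
$$(\partial_vu)^2/u\lesssim aW(\xi)+\Lambda/k.$$
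It remains to bound $\int\pi\,aW(\xi)$ over all of $\Theta_0$.

*Localization.* Cover $\Omega$ by finitely many intervals $B=[x_B-\delta_B/2,\,x_B+\delta_B/2]$, where $x_B\in\Omega$ and $\delta_B=\delta(x_B)$. A minimal subcover has overlap at most two.

Apply Lemma A.1(c) to $k$ copies of the window $(x_B,3\delta_B)$. By (12), this window contains $U(x)$ for each $x\in B\cap\Omega$, and $1/w\gtrsim k/\delta_B$ on $U(x)$. Using (5) as well, we obtain
$$\int_BW\lesssim\delta_B\Lambda/k,\qquad\sup_B\,wW\lesssim\delta_B\Lambda/k.\tag{14}$$

For each $B$, choose $e\in\mathcal E_t$ with $|\ell_e|\asymp\delta_B$ on $B$. For $t=1$, take $\ell_e=\omega/8$. For $t\ge2$, take $|\ell_e(x_B)|\ge\delta_B/2$, and note that the slope of $\ell_e$ is at most $1/2$ in absolute value.

Define a Lipschitz function $\Gamma_B$, supported on $B$, by
$$\Gamma_B'=(W-c_B)/\ell_e\quad\text{on }B,$$
where the constant $c_B$ makes the integral vanish. By (14), $0\le c_B\lesssim\Lambda/k$ and $|\Gamma_B|\lesssim\Lambda/k$.

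Since $\partial_eu=-g(\xi)\partial_e\xi$, equation (13) gives, almost everywhere,
$$aW(\xi)\mathbf 1_B(\xi)=ac_B\mathbf 1_B(\xi)-\sigma\,\partial_e(\Gamma_B\circ\xi)-\Gamma_B'(\xi)\frac{\mathrm{Err}_e}{g(\xi)}.\tag{15}$$

*The last term is $O(\Lambda/k)\mathbf 1_B(\xi)$.* We have $u/g(\xi)\le4w(\xi)$, and $w\lesssim\delta_B$ on $B$. For $t=1$, the improved form of (13) and (14) prove the claim.

For $t\ge2$, we have $\|e\|_0\lesssim n^{-1/2}$. Also $\phi\lesssim\log n$ on $\Omega$, so (14) handles the part involving $W$. For the part involving $c_B$, convexity and $|\phi'|\le1/w$ give
$$w(\xi)(1+\phi(\xi))\le w(\xi)(1+\phi(x_B))+|\xi-x_B|\lesssim\delta_B\log n,$$
which suffices.

*Integration.* Multiply (15) by $\pi$, integrate the middle term by parts, and sum over $B$. Bounded overlap gives
$$\int\pi\,aW(\xi)\lesssim\frac\Lambda k\Bigl(1+\sum_{e\in\mathcal E_t}\int|\partial_e(\sigma\pi)|\Bigr)\lesssim\frac\Lambda k\bigl(1+V_t(\pi)\bigr).$$
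Summing over the labels and adding the first region proves the lemma. ∎

## D Proofs of the Corollaries and Remark 3.2

**Corollary 5.1.** By (A2), $\int_{x^-}^{x^+}\ell_v^2\eta\lesssim\|v\|_0^2\log n$. Let $K_t=\max_v\|v\|_t/\|v\|_0$. Every $t$-design satisfies $\rho\le kK_{t-1}$, so $K_t^2\lesssim nkK_{t-1}\log n$. Also $K_t\lesssim n$. Iterating, and using $\delta_r(0)\ge1/(2K_r)$, proves (3).

Now take $f\propto(a^2-x^2)_+^{\alpha-1}$ with $1\le\alpha<2$. At distance $s$ from the nearer endpoint, $w\asymp s$ and $\eta\asymp s^{\alpha-2}$. The truncation is at $s\asymp n^{-1/\alpha}$. If $\|\cdot\|_{t-1}\asymp\|\cdot\|_0/\epsilon$, then
$$\|v\|_t^2\asymp n\Phi(\epsilon)\|v\|_0^2,\qquad\Phi(\epsilon)=\int_{n^{-1/\alpha}}^1s^{\alpha-2}\min(k/\epsilon,1/s)\,ds.$$
The upper bound uses $\rho\lesssim k/\epsilon$. For the lower bound, place $k$ windows of half-width $C\max(\epsilon,n^{-1/\alpha})$ at the endpoint where $|\ell_v|$ is larger.

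Changing $\epsilon$ by a factor $K$ changes $\Phi^{-1/2}$ by at most $\sqrt K$, so the constants stay bounded under iteration. For $\alpha=1$, $\Phi\asymp(k/\epsilon)\log(1+n\epsilon/k)$, which gives (4). For $\alpha>1$, $\Phi\asymp\max(\epsilon/k,n^{-1/\alpha})^{\alpha-2}$, and iteration gives the stated rate. ∎

**The generalized Gaussian entries.** At distance $s$ inside $[-a,a]$, we have $w\asymp s+1/\beta$ and $\eta\asymp1/w$. At distance $s$ outside, $\eta\lesssim\beta e^{-c\beta s}$. Therefore $\int(1+x^2)\eta\asymp\log\beta$ and $\sup(1+x^2)\eta\asymp\beta$. For $k=1$, windows centered at $\pm a$ attain these bounds. Thus $\|v\|_1^2\asymp n\log\beta\,\|v\|_0^2$. Since $\delta_1(\pm a)\lesssim n^{-1/2}\le1/\beta$, we also have $\|v\|_t^2\asymp n\beta\|v\|_0^2$ for $t\ge2$. ∎

**Corollary 5.2.** The first statement follows from Lemma A.1(b).

Let $k=1$. Then $Q_\rho((1,0))\le\max_{[x^-,x^+]}\eta$, which gives the lower bound in the formula. For $x\in[x^-,x^+]$, use the window $(x,\max(\delta_{t-1}(x),w(x)))$. By (5),
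$$\delta_t(x)^2\lesssim\frac{\max(1,\delta_{t-1}(x)/w(x))}{n\eta(x)}.$$
Here $1/(n\eta)\le2w^2$ and $\delta_0/w\lesssim n$. It follows that $\delta_t(x)/w(x)\lesssim n^{2^{-t}}$, and hence $\delta_{r_n}(x)^2\lesssim1/(n\eta(x))$. For symmetric $f$, combine this with $2\delta_{r_n}(0)\le\delta_{r_n}(x)+\delta_{r_n}(-x)$.

For uniform noise, put $a_t=\log(e+n\epsilon_t)$. Equation (4) gives $a_{t-1}\le2a_t+\log a_{t-1}+C$. If $a_r=O(1)$, this first implies $\log a_{r-j}=O(j+1)$. Substituting back gives $a_0=O(2^r)$. Since $a_0\ge\log n$, the bound on $r$ follows. ∎

**Corollary 5.3.** Let $\delta_c(x)=\max_{\|v\|_c\le1}\ell_v(x)$. In the $g$-model, an unquantized sample has Fisher information $\lesssim\|v\|_0^2+\bar Q_\infty(v)\lesssim\|v\|_c^2/n$. The last two steps of the proof of Theorem 4.1 therefore give $R_n^{\rm cen}\gtrsim\delta_c(0)^2$.

By (5), $\delta_c\lesssim(n\eta)^{-1/2}\lesssim w$ on $[x^-,x^+]$. Let $M_t=\sup_x\delta_t(x)/\delta_c(x)$, so that $1\le M_t$ and $M_0\lesssim n$. In each of the $O(\log n)$ levels meeting $[x^-,x^+]$, choose a point $x$ of that interval. Take $\lceil M_{t-1}\rceil$ copies of the window $(x,CM_{t-1}w(x))$.

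These windows are admissible, and their sum is $\gtrsim1/w$ on $[x^-,x^+]$. With $L=(\log n)/k$, Lemma A.1(c) gives $M_t^2\lesssim1+LM_{t-1}$. As $L\le n$, induction yields
$$M_r\lesssim1+n^{2^{-r}}L^{1-2^{-r}}.$$
This proves the inequality and the sufficiency of the stated number of bits. Necessity follows from (3), because the midrange has MSE $O(n^{-2})$ under uniform noise. ∎

**Remark 3.2.** The protocol leaves half the users unused. We use them for localization by random hashing, in the spirit of Lau and Scarlett (2026a). Fix a small universal $\epsilon$. Divide these users among the $O(\log A)$ dyadic grids with widths between $\epsilon/(2A)$ and $A$. Each user attaches independent public random signs to the cells of its grid and sends the sign of the cell containing its sample.

The message times the sign of any cell is an unbiased estimate of that cell's probability. By Hoeffding's inequality, all cells meeting $[-2A/\epsilon,2A/\epsilon]$ are estimated to within $\epsilon^3$, except with probability $(An)^{-4}$. Choose any parameter $\tilde\theta$ in the range that is consistent with the estimates to this accuracy.

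Of $\theta$ and $\tilde\theta$, take the one with the smaller scale $s$. Under it, $O(\epsilon^{-2})$ cells of width $\asymp\epsilon s$ carry mass at least $1-\epsilon^2$. Hence the two distribution functions differ by $O(\epsilon)$ everywhere. By (A2), their quartiles, and therefore their parameters, differ by $O(\epsilon s)$.

The map $X\mapsto3(X-\tilde\mu)/(2\tilde\sigma)$ thus places the parameter in $\Theta$, and Theorem 3.1 applies. Clip the final estimate to $[-A,A]$. The failure event adds at most $4n^{-4}\lesssim\delta_r(0)^2$ to the normalized MSE. ∎
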